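# Selective Inference with Replicate Weights: Few Degrees of Freedom and Optimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral selective inference needs the covariance between an estimate and every constraint of the selection event. In public-use surveys this covariance is estimated from $B$ replicate weights, and existing theory requires $B$ to be far larger than the number $p$ of regressors. This paper determines how many replicates are needed in the Gaussian experiment underlying the method. Two replicates suffice for finite-sample conditional coverage, for any polyhedron in any dimension. The usual plug-in interval after the Lasso is asymptotically valid once $B/\log p\to\infty$, however large the selected model, and can fail when $B=o(\log p)$. Precision is much more expensive. We find the order of the shortest valid interval at each parameter value. With $k$ marginally selected regressors, a length comparable to the standard error can require $k^2\log(p/k)$ replicates.

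**Keywords:** Degrees of freedom, Lasso, Optimal confidence intervals, Replicate weights, Selective inference, Singular covariance, Survey data

## 1 Introduction

Selective inference (SI) conditions on the event that a model was chosen. For the Lasso with fixed signs this event is a polyhedron, and Lee et al. (2016) derived from it an exact truncated Gaussian pivot. Taylor and Tibshirani (2018) carried the method to penalized likelihood. The truncation points depend on the covariance of the estimate with every constraint.

In homoskedastic regression, the design determines this covariance up to one scalar. Jasiak and Tuvaandorj (2023), henceforth JT, show that survey weights remove this simplification: the information equality fails and the inactive constraints enter. Their application also shows where the covariance comes from in practice. The strata are confidential, so it is estimated from $B$ replicate weights supplied by the statistical agency.

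The theory in JT assumes a spectral-norm error of smaller order than $(\log p)^{-1/2}$. For a replicate estimator this means $B/(p\log p)\to\infty$. Their survey has 1,000 replicates for 46 regressors, but the American Community Survey and PISA release only 80. When $p>B$ the estimate is singular, however many people are interviewed.

A better perturbation bound cannot settle the matter. If $k$ regressors are marginally selected, some constraint is typically within $1/k$ standard deviations of binding, while each estimated slope has an error of order $B^{-1/2}$. For $B\ll k^2$, the estimated truncation points may be pure noise.

We establish three results.

1. **Coverage needs two replicates.** Theorem 3.1 gives an interval with finite-sample conditional coverage for every mean, covariance and polyhedron. It uses no randomization and no lower bound on the selection probability.
2. **The plug-in method needs $B\gg\log p$.** Theorems 3.2 and 3.3 show that this suffices after the Lasso, without sparsity, and that the order $\log p$ cannot be lowered. The pivot is nearly uniform even when its truncation points are noise.
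3. **Estimating the covariance adds $\sigma\Gamma/\sqrt B$ to the optimal length.** Here $\sigma$ is the standard error and $\Gamma$ is the ratio of the Gaussian perimeter of the selection event to its probability. Theorem 3.4 gives matching bounds at each parameter value.

Earlier treatments of unknown variance in regression SI concern a scalar (Fithian et al., 2014; Tian et al., 2018; Tibshirani et al., 2018). The high-dimensional theory of Tian and Taylor (2017) takes the variances as known. Work with a general covariance assumes a consistent estimate (JT; Andrews et al., 2024; Hoshino and Nakano, 2026), and randomized methods such as Perry et al. (2026) change the selection rule. Kivaranovic and Leeb (2021) study the length of polyhedral intervals, and the preprint *Poisson Geometry* (2027) studies the conditional Lasso experiment in proportional dimensions. Korn and Graubard (1990) discuss scarce survey degrees of freedom without selection. We know of no earlier validity threshold or optimal length for polyhedral SI with an inconsistent, unstructured covariance estimate.

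Section 2 sets out the model and Section 3 states the results. Section 4 returns to survey-weighted generalized linear models (GLMs), and Section 5 discusses what remains open. Proofs are in Appendix A, and the cited tools are in Appendix B.

**Notations and terminology.** We write $\phi$ and $\Phi$ for the standard normal density and CDF, $\bar\Phi=1-\Phi$, and $x_+=\max(x,0)$. The CDF of $N(m,\sigma^2)$ truncated to $[a,b]$ is $F(\cdot\,;m,\sigma^2,a,b)$. The norm $\|\cdot\|$ is Euclidean or spectral, and TV is total variation distance. Constants $C,c>0$ may change between lines and depend only on the quantities named in the relevant statement.

## 2 Model

We observe independent vectors
$$
Z\sim N(\mu,\Sigma),\qquad R_1,\dots,R_B\sim N(0,\Sigma), \tag{2.1}
$$
and set $\hat\Sigma=B^{-1}\sum_rR_rR_r'$. Both $\mu$ and $\Sigma$ are unknown, $\Sigma$ may be singular, and the dimension is arbitrary. The target is $\psi=\eta'\mu$. Write $T=\eta'Z$, $\sigma^2=\eta'\Sigma\eta>0$ and $\hat\sigma^2=\eta'\hat\Sigma\eta$.

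**Example 1 (Replicate weights).** For unit $i$ in a stratum $h$ of size $n_h$, the agency releases the weights
$$
w_i\left\{1+\sqrt{n_h/(n_h-1)}\,(e_{ir}-\bar e_{hr})\right\},\qquad r=1,\dots,B,
$$
where the $e_{ir}$ are independent standard normals with stratum means $\bar e_{hr}$. Let $R_r$ be the resulting change in the linearized, $\sqrt n$-scaled statistic. Given the sample, the $R_r$ are exactly independent $N(0,\Sigma^{\mathrm{grp}})$, where $\Sigma^{\mathrm{grp}}$ is the stratum-centered sandwich estimator.

**Example 2 (Independent clusters).** Given $B+1$ i.i.d. Gaussian vectors, let $Z$ be their normalized sum and let the $R_r$ be their Helmert contrasts. Then (2.1) holds exactly.

**Selection event.** We condition on
$$
E=\{D_j>0,\ j=1,\dots,N\},\qquad D_j=b_j-a_j'Z,
$$
where the $a_j$ and $b_j$ are known and $P(E)>0$.

**The Lasso.** Let $X\in\mathbb R^{d+p}$ be a linear function of $Z$, and let $H$ be a known positive definite matrix. The quadratic approximation to penalized likelihood selects the model $M$ and signs $s$ of the minimizer of
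$$
\tfrac12\theta'H\theta-X'\theta+\lambda\sum_{j>d}|\theta_j|. \tag{2.2}
$$
The first $d$ indices always belong to $M$, and $\lambda$ is on the $\sqrt n$ scale. With survey weights, $\operatorname{Var}(X)$ need not be proportional to $H$.

For fixed $(M,s)$, solve
$$
X=H_{\cdot M}\theta_M+u,\qquad u_M=(0_d',\lambda s')', \tag{2.3}
$$
for $(\theta_M,u_{-M})$. By the KKT conditions, the selection event $E_{M,s}$ is, up to its boundary, the event that $s_j\theta_j>0$ for penalized $j\in M$ and $|u_j|<\lambda$ for $j\notin M$. This is a rectangle with $N\le2p$ faces.

**Plug-in pivot.** Define the slopes and inverse truncation distances
$$
c_j=\frac{a_j'\Sigma\eta}{\sigma^2},\qquad \alpha^\pm=\max_j\frac{(\pm c_j)_+}{D_j}.
$$
The pivot of Lee et al. is
$$
\mathcal P=F(T;\psi,\sigma^2,T-1/\alpha^-,T+1/\alpha^+).
$$
Their interval $J_\zeta(\sigma,\alpha^-,\alpha^+)$ consists of the values $\psi$ for which $\zeta/2\le\mathcal P\le1-\zeta/2$. Replacing $\Sigma$ by $\hat\Sigma$ gives $\hat c_j$, $\hat\alpha^\pm$, the plug-in pivot $\hat{\mathcal P}$ and the plug-in interval.

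**Boundary densities.** Let $y_j=D_j/\operatorname{sd}(D_j)$. For the following definitions, discard nonrandom slacks and repetitions among the $y_j$, neither of which affects the pivots. Put
$$
\gamma_j=\lim_{t\downarrow0}\frac{P(y_j\le t\mid E)}t,\qquad \Gamma=\sum_j\gamma_j,\qquad \rho_j=\operatorname{Corr}(T,a_j'Z).
$$
Thus $\gamma_j$ is the density of the $j$th standardized slack at zero. The largest standardized selection bias is
$$
\beta=\sup\{\operatorname E[v'(Z-\mu)\mid E]:v'\Sigma v\le1\}.
$$

## 3 Selective Inference

Call a confidence set $\mathrm{CI}$ *valid* if
$$
P_{\mu,\Sigma}(\eta'\mu\in\mathrm{CI}\mid E)\ge1-\zeta \tag{3.1}
$$
for every $(\mu,\Sigma)$ with $\sigma>0$ and $P(E)>0$. This is the guarantee available when $\Sigma$ is known.

### 3.1 Construction of selective confidence intervals

The estimate $\hat c_j$ is the coefficient in the regression of $a_j'R_r$ on $\eta'R_r$ through the origin. Its standard error $\hat s_j$ is given by
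$$
\hat s_j^2=\frac{\sum_r(a_j'R_r-\hat c_j\eta'R_r)^2}{(B-1)B\hat\sigma^2}.
$$
Fix $\zeta_0\in(0,\zeta)$. Let $q$ and $q_N$ be the upper $\zeta_0/6$ and $\zeta_0/(6N)$ quantiles of $t_{B-1}$. Let $[\sigma_l,\sigma_u]$ be the equal-tailed $\chi^2_B$ interval for $\sigma$ at level $1-\zeta_0/3$. Define
$$
\alpha_u^\pm=\max_j\frac{(\pm\hat c_j+q\hat s_j)_+}{D_j},\qquad
\alpha_l^\pm=\max_j\frac{(\pm\hat c_j-q_N\hat s_j)_+}{D_j}.
$$
The *replicate interval* $\mathrm{CI}^R$ is the smallest interval containing $J_{\zeta-\zeta_0}(\sigma,\alpha^-,\alpha^+)$ for all $\sigma\in[\sigma_l,\sigma_u]$ and $\alpha^\pm\in[\alpha_l^\pm,\alpha_u^\pm]$. The endpoints of $J$ are monotone in $\alpha^\pm$, so only $\sigma$ requires a search.

**Theorem 3.1 (Finite-sample validity).** *Let $B\ge2$. For every fixed value of $Z$ in the polyhedron, $\mathrm{CI}^R$ contains the known-covariance interval $J_{\zeta-\zeta_0}(\sigma,\alpha^-,\alpha^+)$ with probability at least $1-\zeta_0$. Consequently $\mathrm{CI}^R$ is valid.*

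The construction follows Berger and Boos (1994), with three nuisance scalars in place of a covariance matrix. The upper limits $\alpha_u^\pm$, which control the length, carry no correction for the $N$ constraints. As in the intersection–union principle of Berger (1982), only the bound for the truly binding constraint has to hold.

### 3.2 Validity of the plug-in method

Let $\mathcal K(E)=\sup_{0\le t\le1}|P(\hat{\mathcal P}\le t\mid E)-t|$, with the pivot evaluated at the true $\psi$. The coverage error of the plug-in interval is at most $2\mathcal K(E)$. The assumptions used below are stated at the end of Section 3.3.

**Theorem 3.2 (Any polyhedron).** *There are absolute constants $C,c>0$ such that*
$$
\mathcal K(E)\le C\left(\Delta+B^{-1/2}\right)^c,\qquad
\Delta=\frac{\beta+\sqrt{\log 2N}}{\sqrt B+\Gamma}.
$$
*In particular, $\mathcal K(E)\to0$ whenever $B/\log\{2N/P(E)\}\to\infty$.*

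For a Lasso model of size $k$, the last condition can require about $k\log p$ replicates. The term $\Gamma$ in the denominator removes the factor $k$.

**Theorem 3.3 (The Lasso).** *The target may depend on $(M,s)$.*

*(a) Under Assumption 2, for every $\mu$,*
$$
\sum_{M,s}P(E_{M,s})\,\mathcal K(E_{M,s})\le C\left(\frac{\log2p}{B}\right)^c,
$$
*where $c>0$ is absolute and $C$ depends only on $K$.*

*(b) Suppose $B=o(\log p)$, and fix $\zeta,\varepsilon\in(0,1)$. There are designs with $H=\operatorname{Var}(X)=I$ and $\lambda\to\infty$ in which, for all large $p$, the plug-in interval has conditional coverage at most $\varepsilon$ on selection events whose total probability is bounded away from zero.*

The sum in (a) runs over all models, and the absolute value is taken within each one. Hence, when $B/\log 2p\to\infty$, the model actually selected has nearly nominal conditional coverage with probability approaching one.

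The proof does not compare $\hat{\mathcal P}$ with $\mathcal P$. Up to scale, the noise in the estimated slopes is an independent copy of the residual of $Z$. Rotating one into the other gives a different exact pivot, computed along a curve, and the plug-in method uses the tangent line to this curve. The rotation is the one used in elliptical slice sampling (Murray et al., 2010).

### 3.3 Optimal length

Define
$$
\Lambda=1+\sum_j\gamma_j|\rho_j|+\frac{\Gamma}{\sqrt B}.
$$

**Theorem 3.4 (Optimal length).** *Fix $0<\zeta_0<\zeta<1/2$ and $\varepsilon>0$. There are constants $c,C,C_0>0$, depending only on these and on $\kappa$, with the following property. Suppose $(\mu,\Sigma)$ satisfies Assumption 1, $B\ge2$, and $B+\Gamma^2\ge C_0\log2N$. Then:*

*(a) $P\{\operatorname{length}(\mathrm{CI}^R)\le C\sigma\Lambda\mid E\}\ge1-\varepsilon$.*

*(b) Every valid confidence set satisfies $P\{\operatorname{diam}(\mathrm{CI})\ge c\sigma\Lambda\mid E\}\ge1-2\zeta-\varepsilon$.*

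Both probabilities are computed at the given $(\mu,\Sigma)$. The lower bound therefore applies even when the target is in fact independent of the selection.

**Example 3 (Orthogonal noise regressors).** Take $d=1$, $H=I$, $Z=X\sim N(0,I)$ and $\lambda\ge1$, and let the target be the unpenalized coefficient. All $\rho_j$ vanish, so the known-covariance interval is the Wald interval.

Each of the $k$ selected regressors contributes $\phi(\lambda)/\bar\Phi(\lambda)\asymp\lambda$ to $\Gamma$. Each excluded regressor contributes $2\phi(\lambda)/\{1-2\bar\Phi(\lambda)\}$. If $k$ is large and close to its mean $2p\bar\Phi(\lambda)$, then $\Gamma\asymp k\lambda$, and the optimal length has order
$$
1+k\sqrt{\frac{\log(p/k)}B}.
$$

For $\log p\ll B\ll k^2\lambda^2$, Lemma 3.5(a) below shows that the estimated truncation interval has width $O_p(\sqrt B/(k\lambda))\to0$. The true truncation interval is the whole line, yet $\hat{\mathcal P}$ is asymptotically uniform.

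For $k\asymp p$ and $B\asymp p^{3/2}$, the estimate $\hat\Sigma$ is consistent in spectral norm, yet the optimal length has order $p^{1/4}$. Spectral consistency is thus neither necessary for validity nor sufficient for efficiency.

The regularity conditions are as follows.

**Assumption 1 (Rectangular selection).** *$E=\{Y\in I_1\times\dots\times I_m\}$, where $Y$ is affine in $Z$ and has unit variances. The eigenvalues of $\operatorname{Var}(Y)$ lie in $[1/\kappa,\kappa]$. Each $I_l$ is an open interval of length at least $1/\kappa$, possibly unbounded, and the constraints correspond to the finite endpoints.*

**Assumption 2 (Lasso design).** *In (2.2), the eigenvalues of $H$ and $\operatorname{Var}(X)$ lie in $[1/K,K]$, and $\lambda\ge1/K$.*

The linear part of the map $(\theta_M,u_{-M})\mapsto X$ in (2.3) is block triangular, with diagonal blocks $H_{MM}$ and $I$. Under Assumption 2 it and its inverse have bounded norms. Hence every $E_{M,s}$ satisfies Assumption 1, with $\kappa$ depending only on $K$.

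### 3.4 Auxiliary results

**Lemma 3.5.** *For any polyhedron:*

*(a) $P(y_j>v_j\text{ for all }j\mid E)\le\exp(-\sum_j\gamma_jv_j)$ whenever all $v_j\ge0$.*

*(b) $\operatorname E[Z-\mu\mid E]=-\sum_j\gamma_j\Sigma a_j/\operatorname{sd}(D_j)$, and $\beta^2\le2\log\{1/P(E)\}$.*

The identity in (b) is due to Tallis (1965). Under Assumption 1, let $\tilde\gamma_j$ be the boundary density of the face opposite to $j$, or zero if there is none. Write $\gamma_*=\max_j\gamma_j$.

**Lemma 3.6.** *Under Assumption 1:*

*(a) $\sum_j\rho_j^2\le2\kappa$, $\ \beta^2\le\kappa\gamma_*\Gamma$, and $\gamma_*\le\kappa+\max_j|\gamma_j-\tilde\gamma_j|\le\kappa+\sqrt\kappa\,\beta$.*

*(b) For $a>0$ and $A\ge1$,*
$$
P(y_j\le a\mid E)\le a(\gamma_j+\tilde\gamma_j)e^{\kappa aA}+2\Phi(a-A).
$$

*(c) For bounded measurable $f_l$, with $C$ depending only on $\kappa$,*
$$
\operatorname{Var}\Big(\sum_lf_l(Y_l)\,\Big|\,E\Big)\le C\sum_l\operatorname E[f_l(Y_l)^2\mid E].
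$$

## 4 Application to survey-weighted GLMs

The results above concern the Gaussian experiment (2.1). The coverage conclusions carry over to the non-Gaussian setting of JT, including pseudo-true coefficients and average marginal effects.

**Corollary 4.1.** *Suppose the hypotheses of JT's Proposition 3.2 hold for the grouped covariance estimator. In particular, $P(E_{M,s})$ is bounded away from zero. Suppose the analyst has only the replicates of Example 1. Conditionally on $E_{M,s}$:*

*(a) For any sequence $B\ge2$, the coverage of $\mathrm{CI}^R$ has limit inferior at least $1-\zeta$.*

*(b) If $B/\log2p\to\infty$, the coverage of the plug-in interval tends to $1-\zeta$.*

## 5 Conclusion

Coverage, plug-in validity and precision require very different numbers of replicates. A valid interval exists with two, and the plug-in method works after the Lasso with slightly more than $\log p$. A valid interval as short as the standard error, up to a constant, needs on the order of $\Gamma^2$.

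Some questions remain open. The exponents in Theorems 3.2 and 3.3 and the constants in Theorem 3.4 are not optimized. The lower bound concerns the guarantee (3.1), which includes parameters under which $E$ is very rare, and weaker guarantees may allow shorter intervals. Corollary 4.1 covers Gaussian multiplier weights. Other replication schemes would need a further approximation argument.

## Appendix A: Proofs

In Sections A.2–A.4 and A.6 we whiten $Z$ on its support and rescale the target and the constraints. Thus
$$
\mu=0,\qquad\Sigma=I,\qquad\|\eta\|=\|a_j\|=1.
$$
Then $y_j=D_j$, $c_j=\rho_j=a_j'\eta$ and $\beta=\|\operatorname E[Z\mid E]\|$. We write $P_0$ and $\operatorname E_0$ for probability and expectation given $E$.

Let $w_j=(a_j-\rho_j\eta)'Z$ and $\omega=(B\hat\sigma^2)^{-1/2}$. Conditioning on the regressors $\eta'R_r$ gives
$$
\hat c_j=\rho_j+\omega g_j, \tag{A.1}
$$
where $g=(g_j)$ is independent of $(Z,\omega)$ and has the unconditional law of $w=(w_j)$.

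### A.1 Proof of Theorem 3.1

Fix $Z$. For each $j$, either $(\hat c_j-c_j)/\hat s_j\sim t_{B-1}$, or $\hat c_j=c_j$ and $\hat s_j=0$ almost surely.

An index $j^+$ attaining the maximum in $\alpha^+$ can be chosen as a function of $(Z,\Sigma)$ alone. With probability at least $1-\zeta_0/6$ we have $c_{j^+}\le\hat c_{j^+}+q\hat s_{j^+}$, and then $\alpha^+\le\alpha_u^+$. The same holds for $\alpha^-$.

By a union bound, each inequality $\alpha_l^\pm\le\alpha^\pm$ fails with probability at most $\zeta_0/6$. The interval for $\sigma$ fails with probability $\zeta_0/3$. These probabilities sum to $\zeta_0$, which proves the containment. Validity follows from (B1). ∎

### A.2 Proof of Lemma 3.5

By (B2), the function $t\mapsto P_0(y_j>tv_j\text{ for all }j)$ is log-concave on $[0,\infty)$, and it equals one at zero. Two distinct slacks are both $O(t)$ with probability $O(t^2)$. Inclusion–exclusion therefore gives right derivative $-\sum_j\gamma_jv_j$ at zero. A concave function lies below its tangent, which proves (a).

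The divergence theorem applied to the Gaussian density on the polyhedron gives $\operatorname E_0Z=-\sum_j\gamma_ja_j$. Jensen's inequality gives $\exp(v'\operatorname E_0Z)\le e^{\|v\|^2/2}/P(E)$. Taking $v=\operatorname E_0Z$ completes (b). ∎

### A.3 Proof of Lemma 3.6

**(a)** Choose one normal $a_j$ for each constrained coordinate. Their Gram matrix has eigenvalues in $[1/\kappa,\kappa]$. This gives $\sum_j\rho_j^2\le2\kappa$. By Lemma 3.5(b), it also shows that $\beta^2$ is within a factor $\kappa$ of $\sum(\gamma_j-\tilde\gamma_j)^2$, summed over the chosen normals. A log-concave density on a bounded interval is at least its smaller endpoint value, so $\min(\gamma_j,\tilde\gamma_j)\le\kappa$. The remaining inequalities follow.

**(b)** Given $E$ and the other coordinates of $Y$, the slack $y_j$ is $N(m_0,v^2)$ truncated to some $(0,\ell)$, with $1/\kappa\le v^2\le1$ and $\ell\le\infty$. Call its density $f$.

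Suppose first that $m_0\le\ell/2$. If $m_0\le A$, then $f(t)\le f(0)e^{\kappa tA}$, so the probability is at most $af(0)e^{\kappa aA}$. If $m_0>A$, the interval contains $(0,2m_0)$ and has normal mass at least $1/2$. The probability is then at most $2\Phi(a-A)$, a bound that is trivial when $a>A$.

If $m_0>\ell/2$, then $y_j$ is stochastically larger than $\ell-y_j$, to which the preceding argument applies. Finally, average over the other coordinates, using $\operatorname E_0f(0)=\gamma_j$ and $\operatorname E_0f(\ell)=\tilde\gamma_j$.

**(c)** We use the auxiliary variable of Bauerschmidt and Bodineau (2019). Let $Q=2\kappa I-\operatorname{Var}(Y)^{-1}$, which is positive definite, and draw $U\mid Y\sim N(QY,Q)$.

Given $E$ and $U$, the density of $Y$ on the rectangle is proportional to $\exp\{-\kappa\|y\|^2+(U+v)'y\}$ for a fixed vector $v$. Its coordinates are thus independent, with variances at most $1/(2\kappa)$ by (B3).

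Let $W=\sum_lf_l(Y_l)$ and $h(U)=\operatorname E_0[W\mid U]$. Then $\partial_lh=\operatorname{Cov}_0(f_l,Y_l\mid U)$, so
$$
\|\nabla h\|^2\le\frac1{2\kappa}\sum_l\operatorname{Var}_0(f_l\mid U)=\frac{\operatorname{Var}_0(W\mid U)}{2\kappa}.
$$
Write $U=QY+Q^{1/2}\xi$ with $\xi$ an independent standard normal vector. Applying (B3) to $(Z,\xi)$ gives $\operatorname{Var}_0h(U)\le C\operatorname E_0\|\nabla h\|^2$. The law of total variance proves (c). ∎

### A.4 Proof of Theorem 3.2

**Step 1: An exact pivot.** Condition on $\omega$. The smallest slacks along the plug-in line and along a curve tangent to it are
$$
\begin{aligned}
G(t)&=\min_j\{y_j-\hat c_jt\},\\
G^\circ(t)&=\min_j\{b_j-\rho_j(T+t)-w_j\cos\omega t-g_j\sin\omega t\}.
\end{aligned}
$$
Both equal $y=\min_jy_j$ at zero. With $U=\max_j(|w_j|+|g_j|)$, equation (A.1) gives
$$
|G(t)-G^\circ(t)|\le U\omega^2t^2. \tag{A.2}
$$

On $E$, let $(-t^-,t^+)=\{G>0\}$, so that $t^\pm=1/\hat\alpha^\pm$. Let $(-s^-,s^+)$ be the component of $\{G^\circ>0\}$ containing zero. Define
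$$
f(t)=\frac{\phi(T+t)}{\phi(T)},\qquad S=\int_{-s^-}^{s^+}f,\qquad \mathcal P^\circ=\frac1S\int_{-s^-}^0f.
$$

Before conditioning on $E$, the vectors $w$ and $g$ are i.i.d. centered Gaussian and independent of $T$. The rotated pair
$$
w^0=w\cos\omega T-g\sin\omega T,\qquad g^0=w\sin\omega T+g\cos\omega T
$$
is therefore also independent of $T$. The event $E$ says that $T$ belongs to the open set
$$
\{x:\rho_jx+w_j^0\cos\omega x+g_j^0\sin\omega x<b_j\text{ for all }j\}.
$$
The component containing $T$ is $(T-s^-,T+s^+)$. Given $(w^0,g^0)$ and this component, $T$ is a truncated standard normal. Hence $\mathcal P^\circ$ is exactly uniform under $P_0$.

**Step 2: A good event.** Set $\delta=C_1(\Delta+B^{-1/2})^{1/14}$ for a large absolute constant $C_1$. We may assume $\delta\le1/8$. Let $j_0$ attain $\min_jy_j$. Outside $P_0$-probability $C\delta$,
$$
\begin{gathered}
\delta\le\mathcal P^\circ\le1-\delta,\qquad |\hat\sigma^2-1|\le\delta,\qquad \Gamma y\le1/\delta,\\
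U\le(\beta+\sqrt{\log2N})/\delta,\qquad |\hat c_{j_0}|\ge\delta\omega .
\end{gathered}
$$
The first three claims follow from Step 1, Chebyshev's inequality and Lemma 3.5(a). The fourth follows from Markov's inequality, since (B3) gives $\operatorname E_0U\le\beta+C\sqrt{\log2N}$.

For the fifth, note that $\omega\le1$ when the second holds. Given $(Z,\omega)$, we have $\hat c_{j_0}\sim N(\rho,\omega^2(1-\rho^2))$ with $\rho=\rho_{j_0}$. Its density on $[-1/2,1/2]$ is at most $C/\omega$ if $\rho^2\le3/4$, and at most $C$ otherwise.

From now on we work on this event, where
$$
U\min(y,\omega)\le C\Delta\delta^{-2}. \tag{A.3}
$$

**Step 3: The relevant part of the curve is short.** The density $f/S$ on $(-s^-,s^+)$ has a log-concave CDF and survival function. For $t>0$ in this interval, the first property gives $f(t)\le f(0)/\mathcal P^\circ$. For $t<0$, the second gives $f(t)\le f(0)/(1-\mathcal P^\circ)$. Thus $f\le1/\delta$ on the interval.

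The integral of $\phi$ over an interval is at most $\sqrt{2\pi}$ times its supremum there. Also, each side of zero carries $f$-mass at least $\delta S$. Hence
$$
S\le3/\delta,\qquad S\le\min(s^-,s^+)/\delta^2. \tag{A.4}
$$

We claim that
$$
U\omega^2S^2/y\le C\Delta\delta^{-8}. \tag{A.5}
$$
If $y>\omega$, this follows from (A.3) and the first bound in (A.4).

If $y\le\omega$, put $t_0=2y/(\delta\omega)$. Constraint $j_0$ gives $G\le-y$ at one of the points $\pm t_0$. By (A.3) and the choice of $\delta$, we have $U\omega^2t_0^2=4Uy^2/\delta^2<y$. So $G^\circ$ is negative at that point, and $\min(s^-,s^+)\le t_0$. The second bound in (A.4) gives $S\le2y/(\delta^3\omega)$, and (A.5) follows.

**Step 4: Comparing the line and the curve.** Put $\tau=2S/\delta$ and $\vartheta=U\omega^2\tau^2/y$. By (A.5), $\vartheta\le C\Delta\delta^{-10}\le\delta^4$. By (A.2), $|G-G^\circ|\le\vartheta y$ on $[-\tau,\tau]$.

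Let $\bar t=\min(t^+,\tau)$ and $\bar s=\min(s^+,\tau)$. Since $G$ is concave,
$$
\begin{aligned}
\bar s<\bar t&\ \Longrightarrow\ y(1-\bar s/\bar t)\le G(\bar s)\le\vartheta y,\\
\bar t<\bar s&\ \Longrightarrow\ -\vartheta y\le G(\bar s)\le y(1-\bar s/\bar t).
\end{aligned}
$$
In both cases $|\bar s-\bar t|\le\vartheta\bar t$. We now show that
$$
\left|\int_0^{t^+}f-\int_0^{s^+}f\right|\le2\delta S. \tag{A.6}
$$

Suppose $\min(s^+,t^+)<\tau/2$. Then both endpoints are below $\tau$, and $t^+\le2s^+$. Log-concavity and $f(0)=1$ give $f(t)\le f(t/2)^2\le\delta^{-2}$ on $[0,2s^+]$. The difference in (A.6) is at most $\vartheta\tau\delta^{-2}\le2\delta S$.

Otherwise both endpoints are at least $t_1=S/\delta$. Write $f(t_1)=e^{-x}$. Log-concavity gives $f(t)\ge e^{-xt/t_1}$ on $[0,t_1]$, and the reverse inequality beyond $t_1$. Since $\int_0^{t_1}f\le S$, we must have $x>0$ and $S\ge t_1/(1+x)$. Hence $x\ge1/\delta-1$, and
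$$
\int_{t_1}^\infty f\le t_1e^{-x}/x\le2\delta S.
$$
This proves (A.6). The negative side is identical. Therefore
$$
|F(T;0,1,T-t^-,T+t^+)-\mathcal P^\circ|\le C\delta.
$$

**Step 5: The estimated variance.** Let $V$ be $N(0,v)$ truncated to a fixed interval. The derivative of $P(V\le x)$ with respect to $\log v$ is $\operatorname{Cov}\{1(V\le x),V^2/(2v)\}$. By (B4), its absolute value is at most $1/2$. Replacing the variance $1$ by $\hat\sigma^2$ thus changes the pivot by at most $C\delta$.

We have shown that $P_0(|\hat{\mathcal P}-\mathcal P^\circ|>C\delta)\le C\delta$. This proves the bound with $c=1/14$. The last assertion of the theorem follows from Lemma 3.5(b). ∎

### A.5 Proof of Theorem 3.3

**(a)** Assume $B\ge\log2p$, since otherwise the bound is trivial. For each $(M,s)$, Lemma 3.6(a) gives
$$
\frac{\beta}{\sqrt B+\Gamma}\le\frac{\sqrt{\kappa\gamma_*\Gamma}}{\sqrt B+\Gamma}\le C\left(\frac{\gamma_*}{\sqrt B}\right)^{1/2}. \tag{A.7}
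$$

It remains to bound the average of $\gamma_*$. Let $\mathbf e_j$ be the $j$th unit vector. In (2.3), moving $X$ along $H\mathbf e_j$ changes only $\theta_j$ when $j\in M$, and moving it along $\mathbf e_j$ changes only $u_j$ when $j\notin M$. These directions belong to the set $\mathcal V=\{H\mathbf e_j,\mathbf e_j:j>d\}$, which does not depend on $(M,s)$. Define
$$
\Xi=\max_{v\in\mathcal V}\left|v'\operatorname{Var}(X)^{-1}(X-\operatorname EX)\right|.
$$
This is a maximum over at most $2p$ centered normals of bounded variance, so $\operatorname E\Xi\le C\sqrt{\log2p}$.

Apply Lemma 3.5(b) to $X$ and multiply by $v'\operatorname{Var}(X)^{-1}$, where $v$ is the direction moving a given coordinate of the rectangle. Only the faces of that coordinate remain, so
$$
|\gamma_j-\tilde\gamma_j|\le C\operatorname E[\Xi\mid E_{M,s}].
$$
Lemma 3.6(a) now gives $\sum_{M,s}P(E_{M,s})\gamma_*(E_{M,s})\le C\sqrt{\log2p}$. Combining this with (A.7), Theorem 3.2 and Jensen's inequality proves (a).

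**(b)** Use Example 3, with $\lambda$ chosen so that $2p\bar\Phi(\lambda)=\pi_0$ for a constant $\pi_0>0$. Then $\lambda^2\sim2\log p$. The events on which exactly one regressor is selected have total probability tending to $\pi_0e^{-\pi_0}$. Condition on one of them, and index the selected regressor by $1$.

Along the plug-in line, the penalized coordinates are $X_j+t\omega g_j$, with the $g_j$ independent standard normals. Rescale time by $x=\lambda\omega t$.

The active constraint is reached on one side only, at $|x|=\lambda y_1/|g_1|$. Since $\gamma_1\ge\lambda$, this exceeds a constant $K_1$ with probability at most $\operatorname Ee^{-K_1|g_1|}\le1/K_1$.

Put $K_2=4K_1/\zeta$. The probability that some inactive constraint is reached while $|x|\le K_2$ is at most
$$
\frac{4p\,\bar\Phi\big(\lambda/\sqrt{1+K_2^2/\lambda^2}\big)}{1-2\bar\Phi(\lambda)}\longrightarrow2\pi_0e^{K_2^2/2}.
$$

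On this range, $|t|/\hat\sigma\le K_2\sqrt B/\lambda\to0$, and $T/\hat\sigma$ is tight. The normal density in the pivot is therefore constant on the range up to a factor $1+o_p(1)$. Outside the two exceptional events,
$$
\min(\hat{\mathcal P},1-\hat{\mathcal P})\le K_1/K_2+o_p(1)=\zeta/4+o_p(1).
$$
The coverage thus has limit superior at most $1/K_1+2\pi_0e^{K_2^2/2}$. Choose $K_1$ large and then $\pi_0$ small. ∎

### A.6 Proof of Theorem 3.4

Write $\Lambda_1=\sum_j\gamma_j|\rho_j|$.

**Step 1: Upper bound.** Let $L=\log\{2/(\zeta-\zeta_0)\}$, and consider $J_{\zeta-\zeta_0}$ at arbitrary arguments $(\sigma,\alpha^-,\alpha^+)$. For a candidate $\psi<T$, put $\ell=(T-\psi)/\sigma$ and $a=\sigma\alpha^-$. The normal hazard at $x$ is at least $x_+$, so
$$
1-\mathcal P\le\frac{\bar\Phi(\ell)}{\bar\Phi(\ell-1/a)}\le\exp\{-\tfrac12\ell\min(\ell,1/a)\}.
$$
Every accepted $\psi$ therefore has $\ell\le\sqrt{2L}+2La$. By symmetry,
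$$
\operatorname{length}(\mathrm{CI}^R)\le2\sigma_u\sqrt{2L}+2L\sigma_u^2(\alpha_u^-+\alpha_u^+).
$$

Uniformly in $B\ge2$, the quantities $q$ and $\sigma_u/\hat\sigma$ are bounded, and $\hat\sigma\in[1/C,C]$ with probability at least $1-\varepsilon/3$. Let $\nu_j=|g_j|+q\hat s_j/\omega$. Since $(\hat s_j/\omega)^2\sim(1-\rho_j^2)\chi^2_{B-1}/(B-1)$, each $\nu_j$ has bounded sub-Gaussian norm. It is also independent of $Z$. When $\hat\sigma\in[1/C,C]$, the length is at most
$$
C\Big(1+\max_j\frac{|\rho_j|}{y_j}+\frac1{\sqrt B}\max_j\frac{\nu_j}{y_j}\Big).
$$

For $x\ge2$ and $\rho_j\ne0$, apply Lemma 3.6(b) with $a=|\rho_j|/x$ and $A=1/a$. Opposite faces have the same $|\rho_j|$, and $\Phi(a-1/a)\le Ca^2$. With Lemma 3.6(a), this gives
$$
P_0\Big(\max_j|\rho_j|/y_j>x\Big)\le C\Lambda_1/x+C/x^2.
$$

Next take $A=C_2\sqrt{\log2N}$, $x\ge A$ and $a=\nu_j/x$. Integrating over $\nu_j$, and using $\operatorname E[\nu_je^{\kappa\nu_j}]\le C$, gives
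$$
P_0\Big(\max_j\nu_j/y_j>x\Big)\le C\Gamma/x+CNe^{-cA^2}. \tag{A.8}
$$
For large $C_2$, the length is therefore at most $C\{\Lambda+\sqrt{\log(2N)/B}\}$ with probability at least $1-\varepsilon$. The condition on $B+\Gamma^2$ absorbs the last term, which proves (a).

**Step 2: Hiding one strongly violated constraint.** Choose $x_j>0$ for $j$ in some index set. Let $P_j$ be the law of the data given $E$ under mean $x_ja_j$ and covariance $I$. Its density relative to $P_0$ is proportional to $e^{-x_jy_j}$.

Put $W=\sum_je^{-x_jy_j}$ and $\pi_j=\operatorname E_0e^{-x_jy_j}/\operatorname E_0W$. The mixture $\bar P=\sum_j\pi_jP_j$ has density $W/\operatorname E_0W$. Lemma 3.6(c) gives $\operatorname{Var}_0W\le C\operatorname E_0W$. Lemma 3.5(a) shows that $y_j$ is stochastically smaller than an exponential variable of rate $\gamma_j$. Hence
$$
\mathrm{TV}(\bar P,P_0)\le\frac C{\sqrt{\operatorname E_0W}},\qquad
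\operatorname E_0W\ge\sum_j\frac{\gamma_j}{\gamma_j+x_j}. \tag{A.9}
$$
Also $dP_j/dP_0\ge1-x_jy_j$, so
$$
\mathrm{TV}(P_j,P_0)\le x_j/\gamma_j. \tag{A.10}
$$

Now fix a valid set $\mathrm{CI}$ and a small $\delta>0$. We bound its diameter below by a multiple of each term of $\Lambda$, each time with $P_0$-probability at least $1-2\zeta-C\sqrt\delta$. Taking the largest term proves (b).

**Step 3: The terms not involving $B$.** Move the mean to $\delta\eta$. By (B3), the Kullback–Leibler divergence from $P_0$ to the new conditional law is at most $\delta^2/2$. So $\mathrm{CI}$ contains both $0$ and $\delta$ with $P_0$-probability at least $1-2\zeta-\delta$.

If $\Lambda_1>0$, take $x=\delta^2\Lambda_1$, and $x_j=x/|\rho_j|$ whenever $\rho_j\ne0$. Under $P_j$ the target is $\pm x$.

If some $\gamma_j|\rho_j|\ge\delta\Lambda_1$, then (A.10) gives $\mathrm{TV}(P_j,P_0)\le\delta$. Otherwise (A.9) gives $\operatorname E_0W\ge1/(2\delta)$ and $\mathrm{TV}(\bar P,P_0)\le C\sqrt\delta$. In either case, $\mathrm{CI}$ contains $0$ and one of $\pm x$ with the required probability.

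**Step 4: An undetectable change of covariance.** Consider any mean $m$, with covariance $I$. Let $\bar z=\operatorname E_m[Z\mid E]$ and $v(m)=m-\bar z$. We claim that
$$
P_m\left\{\operatorname{diam}(\mathrm{CI})\ge\delta\|v(m)\|/\sqrt B\ \middle|\ E\right\}\ge1-2\zeta-C\delta. \tag{A.11}
$$

Assume $v=v(m)\neq0$. Put $u=v/\|v\|$ and $h=\delta/\sqrt B$, and consider the alternative
$$
\Sigma_1=I+h(\eta u'+u\eta'),\qquad m_1=\bar z+\Sigma_1v.
$$
The targets differ by
$$
\eta'(m_1-m)=h\|v\|\{1+(\eta'u)^2\}\ge h\|v\|.
$$

Expanded around $\bar z$, the two log densities of $Z$ have the same linear term. On $E$, their likelihood ratio is thus proportional to
$$
\exp\{-\tfrac12(Z-\bar z)'(\Sigma_1^{-1}-I)(Z-\bar z)\}.
$$
The matrix here has rank at most two and norm at most $4h$. By (B3), the exponential is within $Ch$ of one in conditional $L^1$, so the conditional laws of $Z$ are within $Ch$ in TV.

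The laws of the replicates have Kullback–Leibler divergence at most $CBh^2=C\delta^2$. The two conditional laws of the full data are therefore within $C\delta$ in TV. Validity at both parameters gives (A.11).

**Step 5: The term $\Gamma/\sqrt B$.** We may assume $\Gamma^2>B$, since otherwise Step 3 suffices. Put $x=\delta\Gamma$. For $C_0\ge64/\delta^2$ we have $x^2\ge32\log2N$.

If $\beta\ge x/8$, then (A.11) at $m=0$ proves the bound. Suppose instead that $\beta<x/8$. Lemma 3.6(a) gives $\gamma_*\le Cx$. Apply Step 2 with $x_j=x$ for all $j$ to obtain
$$
\operatorname E_0W\ge c/\delta,\qquad \mathrm{TV}(\bar P,P_0)\le C\sqrt\delta.
$$

If $b_j>x/2$, then $\operatorname E_0y_j\ge3x/8$, and (B3) gives $P_0(y_j\le x/8)\le e^{-x^2/32}$. Hence $\operatorname E_0e^{-xy_j}\le2e^{-x^2/32}\le1/N$. These indices have total mixture weight at most $C\delta$.

For every other index, $a_j'Z<b_j\le x/2$ on $E$, so
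$$
\|v(xa_j)\|\ge a_j'v(xa_j)\ge x/2.
$$
Apply (A.11) under each such $P_j$, average over $j$, and pass from $\bar P$ to $P_0$. This yields
$$
P_0\left\{\operatorname{diam}(\mathrm{CI})\ge\frac{\delta^2\Gamma}{2\sqrt B}\right\}\ge1-2\zeta-C\sqrt\delta.
$$
Choosing $\delta$ small completes the proof. ∎

### A.7 Proof of Corollary 4.1

We use the following conclusions of JT's Proposition 3.2 and Steps 3–5 of its proof:

- The pivot based on $\Sigma^{\mathrm{grp}}$ is asymptotically uniform given $E_{M,s}$.
- $\|\Sigma^{\mathrm{grp}}-\Sigma_M\|=o_p(1)$, where the population matrix $\Sigma_M$ has bounded norm and target variance bounded away from zero.
- The statistic and all slacks are uniformly within $o_p\{(\log2p)^{-1/2}\}$ of Gaussian counterparts with covariance $\Sigma_M$.
- The sample and Gaussian selection events differ with probability $o(1)$.

Their eigenvalue and tuning conditions imply Assumption 1 for the Gaussian event. Its probability is bounded below, so (B5) gives $\Gamma=O(\sqrt{\log2p})$ and $1/\min_jy_j=O_p(\sqrt{\log2p})$. With conditional probability approaching one, every sample slack is therefore at least half its Gaussian counterpart, and in particular is positive.

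For (a), condition on the sample and apply the containment in Theorem 3.1 with $\Sigma=\Sigma^{\mathrm{grp}}$.

For (b), note that given the sample, the slope errors have the form $\omega g_j$ in (A.1). The $g_j$ are centered normals whose variances are uniformly bounded with probability approaching one. The union bound (A.8) uses only their conditional marginal tails, so it gives
$$
|\hat\alpha^\pm-\alpha^\pm_{\mathrm{grp}}|\le\omega\max_j\frac{|g_j|}{D_j}=O_p\left(\sqrt{\frac{\log2p}B}\right)=o_p(1).
$$
Also $\hat\sigma/\sigma_{\mathrm{grp}}\to1$ in probability, and the centered statistic is tight.

In standardized units, the pivot at $z$ equals $I^-/(I^-+I^+)$, where $I^\pm=\int_0^{1/\alpha^\pm}\phi(z\pm t)\,dt$. For every $A>0$, the function $(1+\alpha^\pm)I^\pm$ is positive and continuous in $(z,\alpha^\pm)$ on the compact set $[-A,A]\times[0,\infty]$. Each $I^\pm$ therefore changes by a factor $1+o_p(1)$, and the two pivots differ by $o_p(1)$. ∎

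## Appendix B: Supplementary results

**(B1)** (Lee et al., 2016, Theorem 5.2.) If $Z\sim N(\mu,\Sigma)$, $\sigma>0$ and $P(E)>0$, the known-covariance pivot $\mathcal P$ is uniform on $(0,1)$ given $E$.

**(B2)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave. In particular, a log-concave density on $\mathbb R$ has a log-concave CDF and survival function.

**(B3)** (Brascamp and Lieb, 1976.) If $V$ is $N(m,I)$ conditioned on a convex set of positive probability, then $\operatorname{Var}h(V)\le\operatorname E\|\nabla h(V)\|^2$ for smooth $h$. Applying this to linear functions under every exponential tilt gives $\operatorname Ee^{v'(V-\operatorname EV)}\le e^{\|v\|^2/2}$.

**(B4)** (Fradelizi et al., 2016.) If $V$ has a log-concave density $f$ on $\mathbb R$, then $\operatorname{Var}\{\log f(V)\}\le1$.

**(B5)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) If $V\in\mathbb R^N$ is Gaussian with unit variances, then for all $v\in\mathbb R^N$ and $t>0$,
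$$
P(V\le v+t\mathbf 1)-P(V\le v)\le Ct\sqrt{\log2N}.
$$
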